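# Riemann Curvature Regularizes Noisy, Smooth, Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On a flat weight space of large dimension, stochastic gradient descent (SGD) on smooth convex losses can overfit by a constant amount, however many training points it has. We prove that curvature of either sign, together with gradient noise, prevents this.

Consider smooth, Lipschitz, geodesically convex losses on a ball in a manifold of bounded geometry. The ball must be small unless the manifold is Hadamard. Suppose the test loss has a critical point in the ball at which all sectional curvatures have magnitude at least $\kappa>0$ and a fixed amount of gradient noise lies outside its top direction. Then, with $N$ training points and a small learning rate, SGD's expected generalization gap is $O((\kappa N)^{-2/3})$ for large $N$, uniformly in dimension, batch size and training time. Every empirical risk minimizer has excess test loss of at most this order, which beats the flat minimax rate $N^{-1/2}$. On spaces of constant curvature, the exponents of $\kappa$ and $N$ are both optimal. This settles a worst-case, convex form of the conjecture that Riemann curvature regularizes SGD.

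## 1. Introduction

Can the geometry of weight space alone keep SGD from overfitting? Anonymous (n.d.) analyzes SGD on flat weight spaces by a diagram expansion, and closes by conjecturing that larger sectional curvature gives a smaller generalization gap at small learning rates.

The conjecture does not say which landscapes to compare when the metric changes. We impose the same intrinsic conditions on every manifold, namely convexity, smoothness and a given level of gradient noise, and we compare worst cases. For $N$ training points, unrestricted dimension and constant curvature $k$, the answer for large $N$ is as follows.

| | $k=0$ | $k\neq0$ |
|---|---|---|
| Worst gap of small-step SGD over all training times | $\Theta(1)$ | $\Theta((\lvert k\rvert N)^{-2/3})$ |
| Minimax excess test loss over all algorithms | $\Theta(N^{-1/2})$ | $\Theta((\lvert k\rvert N)^{-2/3})$ |

The flat column follows from classical constructions. The curved column is our result, and its upper bounds extend to variable curvature. In this sense the conjecture is correct for positive curvature and reversed for negative curvature, since only the magnitude matters. The table also shows that, for smooth noisy losses, the well-known failure of empirical risk minimization in stochastic convex optimization (Shalev-Shwartz et al., 2009; Feldman, 2016) depends on flatness.

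### 1.1. Overview of the approach

A convex function lies above its linearization at any point $x$. If it is smooth and touches that linearization again at $y$, then its gradient at $y$ is determined by its gradient at $x$. In flat space the two gradients are equal. In curved space one is a stretched copy of the other.

**Example 1.** Let $f$ be smooth and convex on an open convex subset of the unit sphere, and affine along a segment of length $r$ from $x$ to $y$. The gradient's component perpendicular to the segment must be $r/\sin r$ times as long at $y$ as at $x$. By symmetry it must also be $r/\sin r$ times as long at $x$ as at $y$. It is therefore zero.

Theorem 1 makes this quantitative.

**Theorem (Theorem 1, Informal).** *A convex, $\beta$-smooth function with gradient $g$ bends upward along a short displacement $v$ by at least a constant times $|R(g,v)v|^2/\beta$, up to sixth-order terms.*

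### 1.2. How noise activates curvature

At a minimum, the mean gradient vanishes but individual datapoints' gradients need not. Since the bound above is quadratic in $g$, it survives averaging. The train loss thus behaves as though it contained the quartic penalty $\mathbb E|R(g,v)v|^2/\beta$.

A direct stability argument turns a quartic penalty into a gap of order $N^{-1/3}$. To reach the sharp rate, we bound SGD's sensitivity to one datapoint in terms of its gap, bound its gap in terms of that sensitivity, and solve the resulting inequality.

## 2. Background and Notation

### 2.1. Weight space

Let $\mathcal M$ be a complete Riemannian manifold of dimension at least 2, with distance $d$. Assume that its curvature tensor $R$ and the derivative $\nabla R$ have operator norms at most $K$. Write $R_va=R(a,v)v$, so that $\langle R_va,a\rangle$ is the sectional curvature when $a,v$ are orthonormal.

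Let $W\subset U$ be the closed balls of radii $D$ and $4D$ about a point $o$. We assume one of the following:

- $\mathcal M$ is Hadamard (simply connected and nonpositively curved), and $D$ is arbitrary.
- $100D\le\min(\operatorname{inj}\mathcal M,\,K^{-1/2})$, where $\operatorname{inj}$ is the injectivity radius.

Let $\Pi:U\to W$ be radial projection.

### 2.2. Loss landscape

A *landscape* is a distribution over $C^2$ functions $l_n:U\to\mathbb R$, with finite mean $l$, such that
$$|\nabla l_n|\le L,\qquad 0\preceq\operatorname{Hess}l_n\preceq\beta I,\qquad \nabla l(\theta_*)=0\ \text{ for some }\theta_*\in W .$$
We assume no strong convexity and no growth condition.

Put $g_n=\nabla l_n(\theta_*)$ and let $C$ be its covariance. The total noise is $\sigma^2=\operatorname{tr}C$. The noise outside the top direction is $\sigma_\perp^2=\operatorname{tr}C-\|C\|$.

### 2.3. SGD terminology

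A train set consists of $N$ independent losses $l_1,\dots,l_N$, with average $\hat l$. From a fixed $\theta_0\in W$, SGD with learning rate $0<\eta\le\min(1,D/L)$ performs the updates
$$\theta_{t+1}=\Pi\exp_{\theta_t}\Big(-\frac\eta B\sum_{n\in\mathcal B_t}\nabla l_n(\theta_t)\Big).$$
The batches $\mathcal B_t$ are independent, uniformly random subsets of size $B$. Any $1\le B\le N$ is allowed, including full-batch descent. An *empirical risk minimizer* (ERM) is a measurable choice of $\hat\theta\in\arg\min_W\hat l$.

For a learned weight $\theta$, define
$$\operatorname{gap}(\theta)=\mathbb E[l(\theta)-\hat l(\theta)],\qquad \operatorname{exc}(\theta)=\mathbb E\,l(\theta)-l(\theta_*).$$

From here on, the symbols $c_0,c_1,c_2$ denote positive absolute constants. Constants hidden by $O(\cdot)$ and $\lesssim$ may depend on $D,K,L,\beta$ and, where relevant, the numbers $m,\chi$ defined below. We call these six numbers the *parameters*. Hidden constants have no other dependence on the manifold or its dimension.

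## 3. Curvature as a Regularizer

### 3.1. The geometric inequality

For a convex function $f$, define
$$S_f(x,y)=-\langle\nabla f(x),\log_xy\rangle-\langle\nabla f(y),\log_yx\rangle\ \ge0 .$$
This is $d(x,y)$ times the increase in the slope of $f$ along the geodesic from $x$ to $y$.

**Theorem 1 (Curvature Forces Quartic Convexity).** *Let $f\in C^2(U)$ satisfy $|\nabla f|\le L$ and $0\preceq\operatorname{Hess}f\preceq\beta I$. There is $r_1>0$, depending only on $D,K,L,\beta$, such that for $x,y\in W$ with $v=\log_xy$ and $|v|\le r_1$,*
$$|R_v\nabla f(x)|^2\le360\,\beta\,S_f(x,y)+O(|v|^6).$$

No sign condition on the curvature is needed.

### 3.2. Generalization at all training times

**Definition 1 (Noise That Sees Curvature).** A landscape is *$(m,\chi)$-curved*, for an integer $m\ge1$ and a number $\chi>0$, if $m$ independent gradients at $\theta_*$ satisfy
$$\mathbb E\min_{|v|=1}\frac1m\sum_{n=1}^m|R_vg_n|^2\ge\chi^2 .$$

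This condition involves only the point $\theta_*$.

**Theorem 2 (Curvature Regularizes SGD).** *For an $(m,\chi)$-curved landscape, put*
$$\mathcal R_N=\Big(\frac{\beta\sigma^4}{\chi^2N^2}\Big)^{1/3},\qquad \varepsilon=\eta\log\frac e\eta+\frac1N .$$
*For every initialization, batch size and number of updates $T\ge1$,*
$$|\operatorname{gap}(\theta_T)|\le c_0\mathcal R_N+O(\varepsilon),\qquad \operatorname{exc}(\theta_T)\le c_0\mathcal R_N+O\big(\varepsilon+(\eta T)^{-2}\big).$$
*Every ERM has gap and excess test loss at most $c_0\mathcal R_N+O(1/N)$.*

The hidden constants grow as $\chi\to0$, so weaker curvature needs more data before the leading term dominates.

## 4. Insights from the Inequality

### 4.1. Either sign of curvature suffices

**Corollary 1 (A Dimension-Free Fast Rate).** *Suppose all sectional curvatures at $\theta_*$ have magnitude at least $\kappa>0$, and $\sigma_\perp^2\ge\nu^2>0$. Then Theorem 2 applies with $m=\lceil4L^4/\nu^4\rceil$ and $\chi^2=\kappa^2\nu^2/2$, so that*
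$$\mathcal R_N=(2\beta\sigma^4/\nu^2)^{1/3}(\kappa N)^{-2/3}.$$

For example, $T=N$ updates with $\eta\asymp N^{-2/3}$ give excess test loss $O(N^{-2/3}\log N)$. The same bound holds after any amount of further training.

### 4.2. Some flat planes are allowed

**Corollary 2 (Ricci Curvature Suffices for Full-Rank Noise).** *If the Ricci tensor at $\theta_*$ is definite and $C$ is invertible, then the landscape is $(m,\chi)$-curved with $m=\dim\mathcal M$ and some $\chi>0$.*

This covers positive definite matrices of determinant one under the affine-invariant metric. Here the constants may depend on the dimension and the landscape through $m$ and $\chi$.

### 4.3. Noise is necessary, and any noise helps

**Proposition 1 (Any Noise Prevents ERM from Overfitting).** *Suppose all sectional curvatures on $U$ have magnitude at least $\kappa>0$, and $\sigma>0$. Then every ERM has gap and excess test loss $O(N^{-1/3})$, with constants depending only on $D,K,L,\beta,\kappa,\sigma$.*

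Two examples in hyperbolic space show why we need the noise assumptions.

**Example 2 (No noise).** Fix an orthonormal basis at $o$, and keep each basis vector independently with probability $1/2$. Let $l_n$ be the squared distance to the totally geodesic subspace that the kept vectors span. In large dimension, with high probability some vector $e_j$ is kept by all $N$ training points. Then $\exp_o(De_j)$ has train loss $0$ and test loss $D^2/2$, whereas $l(o)=0$.

**Example 3 (One direction of noise).** Choose $l_n$ uniformly from the Busemann functions of the two ends of a geodesic through $o$, normalized to vanish at $o$. On that geodesic they equal $\pm s$, where $s$ is arclength, and $l\ge0$ everywhere. Every ERM therefore has gap at least $D/\sqrt{2N}$.

## 5. Extremal Landscapes

For $k\in[-1,1]$, let $\mathcal L_k$ be the class of landscapes on simply connected spaces of constant curvature $k$, of any dimension at least 2, with
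$$L=\beta=10,\qquad\sigma^2\le3,\qquad\sigma_\perp^2\ge\tfrac12 .$$
The radius $D$ is a small absolute constant, fixed in Appendix C and shared by all $k$. For any batch size, define
$$\operatorname{Worst}(k,N)=\sup_{\mathcal L_k,\ \theta_0}\ \limsup_{\eta\to0}\ \sup_T\ \operatorname{gap}(\theta_T).$$

**Theorem 3 (The Sharp Dependence on Curvature).**

*(a) For $k\ne0$ and $N\ge N_0(k)$,*
$$c_1(|k|N)^{-2/3}\le\operatorname{Worst}(k,N)\le c_2(|k|N)^{-2/3}.$$
*The minimax excess test loss over $\mathcal L_k$, among all algorithms with output in $W$, obeys the same two bounds.*

*(b) For every $N$, $\operatorname{Worst}(0,N)\ge c_1$, and the minimax excess test loss over $\mathcal L_0$ is at least $c_1N^{-1/2}$.*

## 6. Related Work

Shalev-Shwartz et al. (2009) showed that ERM has no dimension-free guarantee for convex Lipschitz losses, and that a strongly convex penalty restores one. Feldman (2016) proved lower bounds linear in the dimension, including for smooth losses. Example 2 and Theorem 3(b) adapt these constructions. Hardt et al. (2016) bounded SGD's gap on smooth convex losses by a multiple of $L^2\eta T/N$, which becomes vacuous with long training. The flat minimax rate $N^{-1/2}$ goes back to Nemirovski & Yudin (1983).

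Riemannian SGD was analyzed by Bonnabel (2013) and Zhang & Sra (2016). The latter obtain the flat convex rate with a constant that worsens under negative curvature. Cheng et al. (2022) study stability through Riemannian diffusions, and Kozachkov et al. (2022) derive stability from an assumed contraction. Fast rates are known for the particular loss defining barycenters (Le Gouic et al., 2023). Quartic growth, with $N^{-1/6}$ fluctuations, occurs for some means on spheres (Eltzner & Huckemann, 2019).

The closest geometric precedents are rigidity results. Nonconstant affine functions force a complete manifold to split (Innami, 1982), and several convexity properties of the logarithm force a Hadamard manifold to be flat (Kristály et al., 2016). Criscitiello & Boumal (2023a) exhibit obstructions to convex interpolation in hyperbolic space. Theorem 1 is a local, quantitative statement in this spirit. To our knowledge, neither it nor its statistical consequences appear in earlier work.

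The exponent $2/3$ is familiar when quartic uniform convexity is *assumed* (Ramdas & Singh, 2013; Juditsky & Nesterov, 2014). We derive that convexity from curvature and noise. Our proofs borrow the standard argument for co-coercivity (Nesterov, 2004), on-average stability (Lei & Ying, 2020), the last-iterate argument of Shamir & Zhang (2013), and the drift method of Hajek (1982).

## 7. Conclusion

**Does Curvature Regularize?** For smooth convex landscapes with noise in at least two directions, it does. Under constant curvature $k\neq0$, the worst-case gap scales as $|k|^{-2/3}$ for large $N$, up to absolute constants.

**What Is the Regularizer?** It is a quartic built from two copies of the Riemann tensor and one copy of the gradient covariance. It is quadratic in curvature, which explains why the sign is irrelevant.

### 7.1. Consequences

Under the assumptions of Corollary 1, neither early stopping nor an explicit penalty is needed to attain the minimax rate. Our comparison is between classes of convex landscapes. It makes no claim about nonconvex losses, or about changing the metric while one particular loss stays fixed.

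### 7.2. Questions

**Question 1.** *With noise in only one direction, ERM's worst-case gap in hyperbolic space lies between $N^{-1/2}$ and $N^{-1/3}$. What is the exact rate?*

**Question 2.** *As $k\to0$, how large must $N$ be before $\operatorname{Worst}(k,N)$ becomes small?*

## References

Anonymous. A space-time approach to analyzing stochastic gradient descent. *Manuscript submitted to ICML*, n.d.

Bonnabel, S. Stochastic gradient descent on Riemannian manifolds. *IEEE Transactions on Automatic Control*, 2013.

Cheeger, J. and Ebin, D. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

Cheng, X., Zhang, J., and Sra, S. Theory and algorithms for diffusion processes on Riemannian manifolds. *arXiv:2204.13665*, 2022.

Criscitiello, C. and Boumal, N. Curvature and complexity: Better lower bounds for geodesically convex optimization. *COLT*, 2023a.

Criscitiello, C. and Boumal, N. An accelerated first-order method for non-convex optimization on manifolds. *Foundations of Computational Mathematics*, 2023b.

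Eltzner, B. and Huckemann, S. A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Annals of Statistics*, 2019.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better. *ICML*, 2016.

Innami, N. Splitting theorems of Riemannian manifolds. *Compositio Mathematica*, 1982.

Juditsky, A. and Nesterov, Y. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.

Kozachkov, L., Wensing, P., and Slotine, J.-J. Generalization in supervised learning through Riemannian contraction. *arXiv:2201.06656*, 2022.

Kristály, A., Li, C., López-Acedo, G., and Nicolae, A. What do "convexities" imply on Hadamard manifolds? *Journal of Optimization Theory and Applications*, 2016.

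Le Gouic, T., Paris, Q., Rigollet, P., and Stromme, A. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *Journal of the European Mathematical Society*, 2023.

Lei, Y. and Ying, Y. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Ramdas, A. and Singh, A. Optimal rates for stochastic convex optimization under Tsybakov noise condition. *ICML*, 2013.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Stochastic convex optimization. *COLT*, 2009.

Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization. *ICML*, 2013.

Zhang, H. and Sra, S. First-order methods for geodesically convex optimization. *COLT*, 2016.

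## Organization of Appendices

- Appendix A proves the geometric inequality.
- Appendix B proves the generalization bounds.
- Appendix C constructs the extremal landscapes.

## A. Geometry

### A.1. Standard estimates

**Lemma 1.** *Balls about $o$ of radius at most $4D$ are geodesically convex, with unique minimizing geodesics, and $\Pi$ is 1-Lipschitz. For $x,y\in U$, let $v=\log_xy$, let $A=d(\exp_x)_v$, and let $P$ be parallel transport from $x$ to $y$. Then:*

1. *$\|A\|\lesssim1$, $\|A^{-1}\|\le2$, and $P^{-1}A=I-R_v/6+O(|v|^3)$.*
2. *$d(\exp_y)_{\log_yx}=A^*$.*
3. *The second covariant derivative of $\log_x$ at $y$ has norm $O(|v|)$.*
4. *If $u\in T_x\mathcal M$ and $w\in T_y\mathcal M$ have length at most $D$, and $z=P^{-1}w-u$, then*
$$d(\exp_xu,\exp_yw)^2\le|v+z|^2+O\big((|u|+|w|)^2(|v|+|z|)^2\big).$$

*Proof.* Convexity and the norm bounds follow from the Hessian and Rauch comparison theorems (Cheeger & Ebin, 1975). Since $d(o,\cdot)$ is convex on $U$, Jacobi fields vanishing at $o$ grow in length along radial geodesics. Hence $\Pi$ shortens curves.

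For the expansion in (1), integrate the Jacobi equation $J''+R(J,\dot\gamma)\dot\gamma=0$ twice in a parallel frame along $\gamma(t)=\exp_x(tv)$. The operator $R(\cdot,\dot\gamma)\dot\gamma$ differs from $R_v$ by at most $K|v|^3$.

For (2), take Jacobi fields with $J(0)=0$ and $\tilde J(1)=0$. Their Wronskian is constant, so $\langle J'(0),\tilde J(0)\rangle=\langle J(1),-\tilde J'(1)\rangle$. This is the adjoint relation.

For (3), let $c(s,t)=\exp_x(t(v+sw))$, $J=\partial_sc$ and $Z=\nabla_sJ$. Differentiating the Jacobi equation in $s$ gives
$$Z''+R(Z,\dot\gamma)\dot\gamma=F,\qquad Z(0)=Z'(0)=0.$$
Each term of $F$ contains $R$ or $\nabla R$, at least one factor $\dot\gamma$, and two factors from $J,J'$. Thus $|F|\lesssim|v||w|^2$, and Grönwall's inequality gives $|Z(1)|\lesssim|v||w|^2$. This bounds the second derivative of $\exp_x$. Inverting and using (1) gives (3). Criscitiello & Boumal (2023b) give explicit estimates of this type.

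For (4), let $V(t)$ interpolate linearly from $u$ to $w$ in a parallel frame along $\gamma$. The velocity of $t\mapsto\exp_{\gamma(t)}V(t)$ is the endpoint of a Jacobi field with initial data $(v,z)$, along a geodesic of speed $|V(t)|$. Its length is therefore $|v+z|+O(|V(t)|^2(|v|+|z|))$. Integrate and square.

All of these estimates use operator norms, so none depends on the dimension. ∎

### A.2. Proof of Theorem 1

For $x\in W$, define
$$\Phi_x(y)=f(y)-f(x)-\langle\nabla f(x),\log_xy\rangle .$$
Convexity gives $\Phi_x\ge0$ on $U$. Also $\nabla\Phi_x(x)=0$ and $\Phi_x(y)+\Phi_y(x)=S_f(x,y)$.

Put $a=\nabla f(x)$ and $b=\nabla f(y)$. By Lemma 1(2),
$$\nabla\Phi_x(y)=b-(A^*)^{-1}a,\qquad\nabla\Phi_y(x)=a-A^{-1}b .$$
Eliminating $b$ gives the key identity
$$a-(A^*A)^{-1}a=\nabla\Phi_y(x)+A^{-1}\nabla\Phi_x(y).\tag{1}$$

By Lemma 1(3), $\|\operatorname{Hess}\Phi_x\|\le\beta+O(d(x,\cdot))$. Choose $r_1\le D$ so that this is at most $2\beta$ within distance $2r_1$ of $x$.

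If $|v|\le r_1$, then $|\nabla\Phi_x(y)|\le2\beta r_1$. A gradient step on $\Phi_x$ from $y$ with step size $1/(2\beta)$ therefore stays within $2r_1$ of $x$. It lowers $\Phi_x$ by at least $|\nabla\Phi_x(y)|^2/(4\beta)$. Nonnegativity gives
$$|\nabla\Phi_x(y)|^2\le4\beta\,\Phi_x(y),$$
and the same holds with $x$ and $y$ exchanged.

By Cauchy–Schwarz and $\|A^{-1}\|\le2$, the right side of (1) has squared norm at most $20\beta S_f(x,y)$. By Lemma 1(1), its left side is $-R_va/3+O(|v|^3)$. Hence $|R_va|^2/9\le40\beta S_f(x,y)+O(|v|^6)$. ∎

The same gradient-step argument, with a smaller constant step size, applies to all $x\in W$ and all $y$ within $3D$ of $o$. On that ball,
$$|\nabla\Phi_x|^2\lesssim\Phi_x,\qquad\text{so }\sqrt{\Phi_x}\text{ is }O(1)\text{-Lipschitz}.\tag{2}$$

## B. Generalization Bounds

Write $S_n=S_{l_n}$ and
$$\hat S=\frac1N\sum_{n\ge1}S_n,\qquad S^-=\frac1N\sum_{n\ge2}S_n,\qquad\hat g=\frac1N\sum_ng_n .$$
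Thus $\hat S\ge S^-\ge0$ and $\mathbb E|\hat g|^2=\sigma^2/N$. Let
$$\phi_n(\theta)=l_n(\theta)-l_n(\theta_*)-\langle g_n,\log_{\theta_*}\theta\rangle .$$
By (2), each $\sqrt{\phi_n}$ is $O(1)$-Lipschitz.

### B.1. Optimization error

Let $\mathbb E_t$ condition on the train set and all batches before step $t$. For $p\in W$, Lemma 1(4) with $w=0$ gives
$$\mathbb E_t\,d(\theta_{t+1},p)^2\le d(\theta_t,p)^2+2\eta\langle\nabla\hat l(\theta_t),\log_{\theta_t}p\rangle+O(\eta^2).\tag{3}$$

**Lemma 2.** *For any landscape, any $p\in W$ determined by the train set, and $1\le j\le t+1$,*
$$\mathbb E[\hat l(\theta_t)-\hat l(p)]\le\frac{\mathbb E\,d(\theta_{t-j+1},p)^2}{2\eta j}+O(\eta\log(ej)).$$
*In particular, for $t\ge1$ the left side is at most $O(1/(\eta t)+\eta\log(e/\eta))$.*

*Proof.* Put $e_s=\mathbb E[\hat l(\theta_s)-\hat l(p)]$, and let $a_i$ be the average of $e_{t-i+1},\dots,e_t$. By convexity, the inner product in (3) is at most $\hat l(p)-\hat l(\theta_t)$. Summing (3) gives
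$$a_j\le\frac{\mathbb E\,d(\theta_{t-j+1},p)^2}{2\eta j}+O(\eta).$$
Summing from time $t-i$ with comparison point $\theta_{t-i}$ gives $a_{i+1}-e_{t-i}\le O(\eta)$. Since $ia_i=(i+1)a_{i+1}-e_{t-i}$, we get $a_i\le a_{i+1}+O(\eta/i)$. Sum over $i<j$ and use $a_1=e_t$. For the last claim, take $j=\min(t+1,\lceil\eta^{-2}\rceil)$. ∎

### B.2. Localization

Assume now that the landscape is $(m,\chi)$-curved. The gap and excess test loss are bounded by $4LD$. To prove Theorem 2, we may therefore assume that $N$ is large and $\eta$ is small in terms of the parameters. Put $\mu=\chi^2/(1440\beta)$.

**Lemma 3.** *There are $r_0,\tau_0>0$ depending only on the parameters, and an event $\mathcal G$ determined by the train set with $\mathbb P(\mathcal G^c)\lesssim N^{-2}$, on which the following hold.*

*(a) $S^-(x,y)\ge\mu\,d(x,y)^4$ for all $x,y\in W$ within $r_0$ of $\theta_*$.*

*(b) $\langle\nabla\hat l(\theta),\log_\theta\theta_*\rangle\le-\mu r_0^4/32$ for all $\theta\in W$ with $d(\theta,\theta_*)\ge r_0/2$.*

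*(c) Conditionally on the train set, $\mathbb P(d(\theta_t,\theta_*)>r_0)\lesssim\eta^2$ whenever $\eta t\ge\tau_0$.*

*Proof.* Form $\lfloor(N-1)/m\rfloor$ disjoint blocks of size $m$ from the indices $2,\dots,N$. The minimum of a sum is at least the sum of the blockwise minima, which are independent and bounded. By Hoeffding's inequality, outside probability $O(N^{-2})$,
$$\min_{|v|=1}\frac1N\sum_{n\ge2}|R_vg_n|^2\ge\chi^2/2 .$$
Under parallel transport, $R$ is $K$-Lipschitz and each $\nabla l_n$ is $\beta$-Lipschitz. For small $r_0$, the corresponding minimum at every point within $r_0$ of $\theta_*$ is therefore at least $\chi^2/3$. Taking $2r_0\le r_1$ and averaging Theorem 1 gives
$$360\beta S^-(x,y)\ge\tfrac13\chi^2d(x,y)^4-O(d(x,y)^6).$$
Shrinking $r_0$ proves (a).

Include in $\mathcal G$ the condition $|\hat g|\le\mu r_0^3/16$. It fails with probability $O(N^{-2})$, because $\mathbb E|\hat g|^4\le3L^4/N^2$.

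Let $\rho=d(\theta,\theta_*)\ge r_0/2$. By convexity, $\hat S(\theta_*,\theta)/\rho$ is nondecreasing along rays from $\theta_*$. By (a), it is at least $\mu r_0^3/8$. Now (b) follows from
$$\langle\nabla\hat l(\theta),\log_\theta\theta_*\rangle=-\hat S(\theta_*,\theta)-\langle\hat g,\log_{\theta_*}\theta\rangle.\tag{4}$$

For (c), fix a train set in $\mathcal G$ and put $Y_t=d(\theta_t,\theta_*)^2$. Its increments have size at most $4DL\eta$. By (3) and (b), their conditional mean is at most $-\eta\mu r_0^4/32$ when $Y_t\ge r_0^2/4$.

Let $\lambda$ be a small constant divided by $\eta$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives a constant $q<1$ with $\mathbb E_te^{\lambda Y_{t+1}}\le qe^{\lambda Y_t}$ whenever $Y_t\ge r_0^2/4$. Otherwise $e^{\lambda Y_{t+1}}\lesssim e^{\lambda r_0^2/4}$. Therefore
$$\mathbb Ee^{\lambda Y_t}\le q^te^{4\lambda D^2}+O(e^{\lambda r_0^2/4}).$$
The first term is at most 1 once $\eta t$ exceeds a constant $\tau_0$. Markov's inequality then gives $\mathbb P(Y_t>r_0^2)\lesssim e^{-3\lambda r_0^2/4}\lesssim\eta^2$. ∎

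### B.3. Proof of Theorem 2

Write $\tau=\eta t$, and round $\tau_0$ up to a multiple of $\eta$. Let $\theta'_t$ be the run with the same batches after $l_1$ is replaced by an independent copy $l'_1$. By exchangeability,
$$\operatorname{gap}(\theta_t)=\mathbb E[l_1(\theta'_t)-l_1(\theta_t)].\tag{5}$$
Define
$$\Gamma=\sup_t|\operatorname{gap}(\theta_t)|,\qquad\Delta_t=\mathbb E\,d(\theta_t,\theta'_t)^2,\qquad u_t=\mathbb E\,d(\theta_t,\theta_*)^2,$$
$$I_t=-\mathbb E\langle\hat g,\log_{\theta_*}\theta_t\rangle,\qquad\alpha=\Big(\frac{\sigma^4}{\mu N^2}\Big)^{1/3}.$$
Note that $\alpha$ is an absolute multiple of $\mathcal R_N$, and that $\sigma/\sqrt N=\mu^{1/4}\alpha^{3/4}$.

Since $g_1$ is centered and independent of $\theta'_t$, we also have $I_t=\mathbb E\langle g_1,\log_{\theta_*}\theta'_t-\log_{\theta_*}\theta_t\rangle$. The two expressions for $I_t$ give
$$|I_t|\le\min\big(\sigma\sqrt{u_t/N},\ 2\sigma\sqrt{\Delta_t}\big).\tag{6}$$
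For $\tau\ge\tau_0$, Lemma 3 applied to both runs, followed by Jensen's inequality, gives
$$\mathbb ES^-(\theta_t,\theta'_t)\ge\mu\Delta_t^2-O(\varepsilon^2),\qquad\mathbb E\hat S(\theta_*,\theta_t)\ge\mu u_t^2-O(\varepsilon^2).\tag{7}$$

**Step 1: two recursions.** Let $\omega_n=\mathbf 1[n\in\mathcal B_t]/B$. These weights have mean $1/N$ and are independent of the data and the current iterates. Apply Lemma 1(4) to the two updates. There $|z|\lesssim\eta(d(\theta_t,\theta'_t)+\omega_1)$, so
$$\begin{aligned}d(\theta_{t+1},\theta'_{t+1})^2\le{}&(1+O(\eta^2))\,d(\theta_t,\theta'_t)^2-2\eta\sum_{n\ge2}\omega_nS_n(\theta_t,\theta'_t)+O(\eta^2\omega_1)\\&+2\eta\omega_1\big[\langle\nabla l_1(\theta_t),\log_{\theta_t}\theta'_t\rangle+\langle\nabla l'_1(\theta'_t),\log_{\theta'_t}\theta_t\rangle\big].\end{aligned}$$
By convexity, the bracket is at most $l_1(\theta'_t)-l_1(\theta_t)+l'_1(\theta_t)-l'_1(\theta'_t)$. By (5), this has mean $2\operatorname{gap}(\theta_t)$. So, for a constant $\Lambda\ge1$ depending only on the parameters,
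$$\Delta_{t+1}\le(1+\Lambda\eta^2)\Delta_t-2\eta\,\mathbb ES^-(\theta_t,\theta'_t)+\eta\,\frac{4\Gamma+\Lambda\eta}N.\tag{8}$$

Next combine (3) at $p=\theta_*$ with (4), (6) and (7). Young's inequality gives $\sigma\sqrt{u_t/N}\le(3\alpha+\mu u_t^2)/4$. After enlarging $\Lambda$, we obtain
$$u_{t+1}\le u_t-\eta\mu u_t^2+\eta(2\alpha+\Lambda\varepsilon)\qquad(\tau\ge\tau_0).\tag{9}$$

Put $\Psi=\Gamma+\alpha+\Lambda\varepsilon$, so that $\varepsilon\le\Psi\lesssim1$. We will bound every quantity in terms of $\Psi$.

**Step 2: solving the recursions.** Dropping the negative term in (8) gives
$$\Delta_t\le8\tau\Psi/N\qquad\text{if }\Lambda\eta\tau\le\tfrac12.\tag{10}$$

For $\tau\ge\tau_0$, use (7) and $\Lambda\eta^2\Delta_t\le\eta\mu\Delta_t^2+O(\eta^3)$ in (8). This gives
$$\Delta_{t+1}\le\Delta_t-\eta\mu\Delta_t^2+O(\eta\Psi\varepsilon).$$
Thus $\Delta_t$ can increase only while it is $O(\sqrt{\Psi\varepsilon})$, and then only by $O(\eta\Psi\varepsilon)$. Using (10) up to time $\tau_0$, we conclude that
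$$\Delta_t\lesssim\sqrt{\Psi\varepsilon}\qquad\text{for all }t.\tag{11}$$

Let $\bar u=\sqrt{2\Psi/\mu}$. By (9), $u_{t+1}\le u_t-\eta\mu(u_t^2-\bar u^2)$. For small $\eta$, the right side is increasing in $u_t$ on $[0,\max(4D^2,\bar u)]$. Hence $w_t=(u_t-\bar u)_+$ satisfies $w_{t+1}\le w_t-\eta\mu w_t^2$. While $w_t$ is positive, its reciprocal grows by at least $\eta\mu$ per step. Therefore
$$u_t\le\sqrt{2\Psi/\mu}+\frac2{\mu\tau}\qquad(\tau\ge2\tau_0).\tag{12}$$

**Step 3: the linear part of the gap.** Let $\tau_1=\max(2\tau_0,(\mu\Psi)^{-1/2})$. Since $\Psi\ge\eta$, we have $\Lambda\eta\tau_1\le1/2$ for small $\eta$.

For $\tau\le\tau_1$, use (10) and the second bound in (6). For $\tau\ge\tau_1$, (12) gives $u_t\le4\sqrt{\Psi/\mu}$, and we use the first bound in (6). In both cases,
$$|I_t|\le6\alpha^{3/4}\Psi^{1/4}+O(\sqrt{\Psi\varepsilon}).\tag{13}$$

**Step 4: the remainder.** By (5),
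$$\operatorname{gap}(\theta_t)=I_t+\mathbb E[\phi_1(\theta'_t)-\phi_1(\theta_t)].$$
Put $b_t=\mathbb E\phi_1(\theta_t)$. Since $\sqrt{\phi_1}$ is Lipschitz,
$$|\operatorname{gap}(\theta_t)-I_t|\lesssim\sqrt{b_t\Delta_t}+\Delta_t .$$

The gap vanishes at $t=0$, so let $t\ge1$. Exchangeability gives $b_t=\mathbb E[\hat l(\theta_t)-\hat l(\theta_*)]+I_t$. By Lemma 2 and (13), $b_t\lesssim\Psi+1/\tau$.

If $\Lambda\eta\tau\le1/2$, then (10) gives $\Delta_t/\tau\lesssim\Psi\varepsilon$. Otherwise $1/\tau\lesssim\eta\le\Psi$. In either case, (11) yields $b_t\Delta_t\lesssim\Psi^{3/2}\varepsilon^{1/2}$. Hence
$$|\operatorname{gap}(\theta_t)-I_t|\lesssim\Psi^{3/4}\varepsilon^{1/4}.\tag{14}$$

**Step 5: closing the inequality.** Take the supremum over $t$ in (13) and (14):
$$\Psi\le\alpha+\Lambda\varepsilon+6\alpha^{3/4}\Psi^{1/4}+O(\Psi^{3/4}\varepsilon^{1/4}).$$
By Young's inequality, the last two terms sum to at most $\Psi/2+9\alpha+O(\varepsilon)$. Thus $\Psi\le20\alpha+O(\varepsilon)$, which proves the gap bound.

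**Excess test loss.** We have
$$\operatorname{exc}(\theta_t)=\operatorname{gap}(\theta_t)+\mathbb E[\hat l(\theta_t)-\hat l(\theta_*)].$$
For $\tau<4\tau_0$ the claim follows from boundedness. Otherwise apply Lemma 2 with $p=\theta_*$ and $j=\min(\lceil t/2\rceil,\lceil\eta^{-2}\rceil)$. If $j=\lceil\eta^{-2}\rceil$, the last expectation is at most $O(\varepsilon)$. If $j=\lceil t/2\rceil$, then by (12) it is at most
$$\frac1\tau\Big(\sqrt{2\Psi/\mu}+\frac4{\mu\tau}\Big)+O(\varepsilon)\le\Psi+O(\tau^{-2}+\varepsilon).$$

**ERM.** An ERM satisfies $\langle\nabla\hat l(\hat\theta),\log_{\hat\theta}p\rangle\ge0$ for all $p\in W$. On $\mathcal G$, Lemma 3(b) therefore places every ERM within $r_0/2$ of $\theta_*$. Any two ERMs have $\hat S\le0$, so they coincide by Lemma 3(a).

Fix $N$, put $T=\lceil\eta^{-2}\rceil$, and let $\eta\to0$. Lemma 2 gives $\mathbb E[\hat l(\theta_T)-\min_W\hat l]\to0$. By compactness and uniqueness, $\theta_T\to\hat\theta$ in probability on $\mathcal G$. Both $l$ and $l-\hat l$ have bounded oscillation on $W$, so $\mathcal G^c$ contributes $O(N^{-2})$. The SGD bounds pass to the limit. ∎

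### B.4. Proofs of corollaries

*Corollary 1.* The set of tangent planes at $\theta_*$ is connected, so their curvatures share a sign. For unit $v$, the symmetric operator $R_v$ annihilates $v$ and has eigenvalues of magnitude at least $\kappa$ on $v^\perp$. With $\hat C_m=\frac1m\sum_{n\le m}g_n\otimes g_n$, it follows that
$$\min_{|v|=1}\frac1m\sum_{n\le m}|R_vg_n|^2\ge\kappa^2\big(\operatorname{tr}\hat C_m-\|\hat C_m\|\big).$$
A variance bound in Hilbert–Schmidt norm gives $\mathbb E\|\hat C_m\|\le\|C\|+L^2/\sqrt m$. The expectation of the right side is thus at least $\kappa^2(\nu^2-L^2/\sqrt m)\ge\kappa^2\nu^2/2$. ∎

*Corollary 2.* For $v\neq0$ we have $\operatorname{tr}R_v=\operatorname{Ric}(v,v)\ne0$, so $R_v\ne0$. Since $C$ is invertible, $\dim\mathcal M$ independent gradients span the tangent space with positive probability. On that event, the minimum in Definition 1 is positive by compactness. ∎

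### B.5. Proof of Proposition 1

If $\|C\|\le\sigma^2/2$, apply Corollary 1. Otherwise let $e$ be a unit eigenvector of $C$ with eigenvalue $\lambda\ge\sigma^2/2$. Put
$$v=\log_{\theta_*}\hat\theta,\qquad r=|v|,\qquad p=v-\langle v,e\rangle e .$$
We first show that $p$ is small, for which we may assume $r>0$.

By the Gauss lemma, $A^*A$ fixes $v$. By Rauch comparison, the eigenvalues of $(A^*A)^{-1}$ on $v^\perp$ are either all at least $1+\kappa r^2/3$ or all at most $(1+\kappa r^2/3)^{-1}$. So (1) and (2) give
$$r^2|g_n\wedge v|^2\lesssim S_n(\theta_*,\hat\theta).$$
Optimality of $\hat\theta$ and (4) give $\hat S(\theta_*,\hat\theta)\le r|\hat g|$.

Let $h=\frac1N\sum_n\langle g_n,e\rangle g_n$, so that $\mathbb E|h-\lambda e|^2\le L^4/N$. By Cauchy–Schwarz, $|h\wedge v|^2\lesssim|\hat g|/r$. Since $\lambda|p|=|\lambda e\wedge v|$,
$$|p|^2\lesssim|\hat g|/r+|h-\lambda e|^2 .$$
Use this when $r\ge|\hat g|^{1/3}$, and use $|p|\le r$ otherwise. We obtain $\mathbb E|p|^2\lesssim N^{-1/3}$.

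Let $\phi=l-l(\theta_*)$, which is the mean of $\phi_n$, and let $\hat\phi=\frac1N\sum_n\phi_n$. Consider the fixed geodesic $\exp_{\theta_*}(se)$ for $|s|\le2D$. Integrating the derivative of $\phi-\hat\phi$ shows that its maximal absolute value $Z$ on this geodesic has $\mathbb EZ\lesssim N^{-1/2}$.

The point $\tilde\theta=\exp_{\theta_*}(v-p)$ lies on this geodesic, and $d(\tilde\theta,\hat\theta)\lesssim|p|$. Applying (2) twice gives
$$\phi(\hat\theta)\le2\phi(\tilde\theta)+O(|p|^2)\le4\hat\phi(\hat\theta)+2Z+O(|p|^2).$$
Optimality gives $\hat\phi(\hat\theta)\le2D|\hat g|$, so $\operatorname{exc}(\hat\theta)\lesssim N^{-1/3}$. Finally, $\operatorname{gap}(\hat\theta)\le\operatorname{exc}(\hat\theta)+2D\,\mathbb E|\hat g|$ by convexity. ∎

## C. Proof of Theorem 3

The upper bounds in (a) follow from Corollary 1, since the $O(1/N)$ term is uniform over $\mathcal L_k$ for fixed $k$. In the constructions below, hidden constants are absolute.

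### C.1. Convex losses with only quartic growth

Use normal coordinates $x=(s,y)\in\mathbb R\times\mathbb R^{\dim\mathcal M-1}$ at $o$, with Euclidean norms and derivatives $\partial$. For $|x|\le1$, the Christoffel form in constant curvature $k$ is
$$\Gamma_x(w,w)=\tfrac{2k}3\big(|w|^2x-(x\cdot w)w\big)+O(k^2|x|^3|w|^2).$$
The error is independent of dimension, because $x$ and $w$ lie in a totally geodesic surface through $o$.

For signs $\xi,\zeta$, put $q(y)=\zeta y_1+|y|^2$ and
$$f_0=\xi s+q(y)+\tfrac k3s^2\,y\cdot\partial q(y),\qquad f_{\xi,\zeta}=f_0+Qk^2|x|^4 .$$
Write $w=(w_s,w_y)$. Direct differentiation gives
$$\partial^2f_0(w,w)=2|w_y|^2+\tfrac{2k}3(y\cdot\partial q)w_s^2+O(|k||x||w||w_y|),$$
$$\partial f_0\cdot\Gamma_x(w,w)=\tfrac{2k}3(y\cdot\partial q)w_s^2+O\big(|k||x||w||w_y|+k^2|x|^3|w|^2\big).$$
The Riemannian Hessian is the difference of these expressions. The $w_s^2$ terms cancel, leaving
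$$\operatorname{Hess}f_0(w,w)\ge|w_y|^2-O(k^2|x|^2|w|^2).$$
For small $|x|$, we also have $\operatorname{Hess}(|x|^4)(w,w)\ge3|x|^2|w|^2$.

Choose a large absolute $Q$, and then a small absolute $D\le1/100$. On $U$, each $f_{\xi,\zeta}$ is then convex, with gradient and Hessian bounded by 10.

### C.2. Lower bounds in curved space

Let $\xi,\zeta$ be independent signs with $\mathbb E\zeta=0$ and $\mathbb E\xi\in\{0,h,-h\}$, where
$$h=\frac1{4\sqrt N},\qquad s_*=\Big(\frac h{4Qk^2}\Big)^{1/3}.$$
Take $N$ large enough that $s_*\le D$. Note that $hs_*$ is an absolute multiple of $(|k|N)^{-2/3}$. The test loss is
$$l=(\mathbb E\xi)s+\big(1+\tfrac{2k}3s^2\big)|y|^2+Qk^2|x|^4 .$$
Its minimizer is the origin if $\mathbb E\xi=0$, and $(\mp s_*,0)$ if $\mathbb E\xi=\pm h$. The nonzero eigenvalues of $C$ are $1-(\mathbb E\xi)^2$ and $1+O(D^2)$. For small $D$, all three landscapes therefore belong to $\mathcal L_k$.

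*The gap.* Take $\mathbb E\xi=0$, so that $l\ge0$. Let $\bar\xi$ be the sample mean and $p=(-s_*\operatorname{sign}\bar\xi,0)$. Since $\mathbb E|\bar\xi|\ge h$,
$$\mathbb E\hat l(p)\le-hs_*+Qk^2s_*^4=-\tfrac34hs_* .$$
By Lemma 2 with $T=\lceil\eta^{-2}\rceil$, we get $\operatorname{gap}(\theta_T)\ge\frac34hs_*-o(1)$ as $\eta\to0$.

*The minimax bound.* Take $\mathbb E\xi=\pm h$. The minimum test loss is $-\frac34hs_*$, while $l\ge0$ wherever $\pm s\ge0$. The two train-set laws have Kullback–Leibler divergence at most $3Nh^2$, hence total variation below $1/2$. Under one of them, any algorithm outputs a point with $\pm s\ge0$ with probability at least $1/4$. Its excess test loss is then at least $\frac3{16}hs_*$.

### C.3. Lower bounds in flat space

For the minimax bound, repeat the preceding argument with the losses $\xi s+\zeta y_1+|y|^2+(h/D)s^2$. The minimizers are $(\mp D/2,0)$ and the minimum test loss is $-hD/4$. This gives excess test loss at least $hD/16$.

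For the gap, let $\theta=(y,x)\in\mathbb R^2\times\mathbb R^J$ with $J=2^{N+2}$. Draw $\zeta\in\{\pm1\}^2$ and $a\in\{0,1\}^J$ uniformly and independently. For a small $\iota>0$, use the loss
$$\zeta\cdot y+|y|^2+\sum_ja_jx_j^2-\iota\sum_jx_j .$$
The test minimizer is $y=0$, $x_j=\iota$, and $C=I_2\oplus\iota^2I_J$. So this landscape belongs to $\mathcal L_0$ when $\iota$ is small.

With probability at least $1-e^{-4}$, some coordinate $j$ has $a_j=0$ throughout the train set. Fix such a train set. As $\iota\to0$, every limit of ERMs minimizes the $\iota=0$ train loss on $W$ and, among those minimizers, maximizes $\sum_jx_j$. Such a point has $|\theta|=D$, since otherwise the unseen coordinate could be increased at no cost. Its limiting test loss is $|y|^2+|x|^2/2\ge D^2/2$.

There are finitely many train sets. The minimum train loss is always at most zero, and the test loss is always at least $-\iota D\sqrt J$. Hence, for a sufficiently small fixed $\iota$, every choice of ERM has gap at least $D^2/4$.

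Finally, take $T=\lceil\eta^{-2}\rceil$ and let $\eta\to0$. By Lemma 2 and compactness, $\theta_T$ approaches the set of ERMs in probability. Therefore $\operatorname{Worst}(0,N)\ge D^2/4$. ∎
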